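# CONVERGENCE AND ROTATION THEOREMS FOR DEFINABLE NONEXPANSIVE ITERATIONS WITH VARIABLE PARAMETERS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=S_{p_n}x_n$ in $\mathbb R^d$. The family $\{S_p\}$ of nonexpansive mappings is definable in an o-minimal structure (for instance, semialgebraic), and the parameters $p_n$ move monotonically along a definable curve, at any speed. No common fixed point is assumed. We prove that every bounded orbit is asymptotic to a rigid motion about a fixed centre, made of rotations in orthogonal planes and at most one reflection. Bounded orbits converge when $S_p$ is built from proximal mappings and projections by a fixed number of compositions and convex combinations. When $p_n=n$, unbounded orbits tend to infinity in a fixed direction. For definable data and such parameters, this describes Jung's algorithm for equilibrium problems, monotone mappings and pseudocontractive mappings when there is no common solution. A polynomial example shows that rotation occurs for that algorithm.

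*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 03C64.

*Key words and phrases.* nonexpansive mapping, nonautonomous iteration, o-minimal structure, generalized mixed equilibrium problem, inconsistent problem, cyclic projections.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and a bifunction $\Psi:C\times C\to\mathbb R$. The equilibrium problem for $\Psi$ asks for $x\in C$ with $\Psi(x,y)\ge0$ for all $y\in C$. The *resolvent* of $\Psi$ with parameter $r>0$ sends $x\in H$ to the point $u\in C$ such that
$$\langle x-u,y-u\rangle\le r\Psi(u,y),\quad\forall y\in C.\tag{1.1}$$
The generalized mixed equilibrium problem, the variational inequality for a monotone mapping $F$, and the fixed point problem for a pseudocontractive mapping $T$ correspond to
$$\Psi_1(x,y)=\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x),$$
$$\Psi_2(x,y)=\langle Fx,y-x\rangle,\qquad \Psi_3(x,y)=\langle x-Tx,y-x\rangle .$$
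Write $K_r,F_r,T_r$ for their resolvents and $\Omega$ for the set of common solutions. The hypotheses on the data are recalled in Lemma 2.1.

In 2015, Jung [15] proved that the sequence
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{r_n}F_{r_n}K_{r_n}x_n,\qquad x_1\in C,\tag{1.2}$$
converges weakly to a point of $\Omega$ if $\Omega\ne\emptyset$, $\alpha_n\in[a,b]\subset(0,1)$ and $\liminf r_n>0$. The mapping in (1.2) changes at each step. This does no harm in [15], because a point of $\Omega$ is fixed by all these mappings. In practice, however, one may not know that three different problems share a solution. This leads to a general question: *what does a nonexpansive iteration with variable parameters do when there is no common fixed point?*

For a single mapping or semigroup, Edelstein [14] in 1964 and Dafermos and Slemrod [10] in 1973 showed that the dynamics on a limit set is isometric. Their arguments use invariance under time shifts, which variable parameters destroy.

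For variable parameters, convergence has usually been proved under conditions tying the parameters to the data. In 1996, Attouch and Cominetti [2] tracked a path of minimizers of finite length under a strong convexity condition. In 2005, Cabot [8] studied the proximal method with a slowly vanishing term. In 2018, Attouch, Cabot and Czarnecki [1] treated nonautonomous monotone equations under integrability conditions relative to a limit problem.

On the other hand, products of several mappings are delicate even for projections. In 2001, De Pierro [12] conjectured that under-relaxed cyclic projections approach a least squares solution as the relaxation parameter tends to zero. In 2012, Baillon, Combettes and Cominetti [3] showed that the cycles of three or more projections have no variational characterization. In 2019, Cominetti, Roshchina and Williamson [9] found three compact convex sets in $\mathbb R^3$ whose under-relaxed cycles do not converge.

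Definability is a standard way to exclude oscillating data. It was used by Kurdyka [16] for gradient flows, by Bolte, Gaubert and Vigeral [5] for the escape rate of one nonexpansive mapping, and by Daniilidis and Drusvyatskiy [11] for the sweeping process. Borwein, Li and Tam [6] obtained rates for semialgebraic problems having a common solution.

In this paper we answer the question in $\mathbb R^d$, for definable families and tame parameter sequences. Tame sequences, defined in Section 2, include every monotone real sequence. We prove the following.

- Every bounded orbit is asymptotic to a rigid motion about a fixed centre (Theorem 3.1).
- Bounded orbits converge for algorithms built by a fixed number of compositions and convex combinations from proximal mappings, uniformly short convex gradient steps and uniform contractions (Corollary 3.3).
- If the parameters are definable functions of $n$, every unbounded orbit has a limiting direction (Theorem 3.2).

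These results need no limit problem and no condition on the speed of the parameters. We apply them to (1.2), to under-relaxed cyclic projections and to nonautonomous monotone differential equations.

The main step shows that, for large $n$, the $n$-th mapping almost preserves the mean and covariance of some probability measure located near the cluster points of the orbit, with an error summable in $n$. This replaces invariance under time shifts. The step adapts the familiar duality between Lyapunov functions and invariant measures (see, e.g., [17]). We also use an averaging argument like the transportation formula of Burachik, Sagastizábal and Svaiter [7], and a three-point condition modelled on angle-boundedness [4].

## 2. Preliminaries and lemmas

From now on $H=\mathbb R^d$, and $\mathbb C^d$ has its usual Hermitian product.

**Lemma 2.1** ([15, Lemmas 2.1, 2.4, 2.5]; see also [19]). *Let $B,F:C\to H$ be continuous and monotone, let $T:C\to C$ be continuous with $I-T$ monotone, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Suppose that, for all $x,y,z\in C$, we have $\Theta(x,x)=0$, $\Theta(x,y)+\Theta(y,x)\le0$ and $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$, and that $\Theta(x,\cdot)$ is convex and lower semicontinuous. Then $K_r,F_r,T_r:H\to C$ are well defined, single-valued and firmly nonexpansive.*

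We fix an o-minimal expansion of the real field and call its sets and mappings *definable*. The reader may take this word to mean semialgebraic. By Wilkie's theorem [18], one may also allow $\exp$, $\log$ and real powers. We use the following facts from [13].

(O1) A set described by a first-order formula in definable data is definable.

(O2) If a real function on an interval is definable, the interval splits into finitely many points and open intervals on each of which the function is continuous and monotone.

(O3) A definable family of nonempty sets has a definable selection.

(O4) If $W\subset\mathbb R^2$ is definable, then, over some half-line $t\ge t_0$, $W$ is a union of some of the graphs of finitely many definable functions $\phi_1<\dots<\phi_k$ and some of the bands into which these graphs cut the half-plane.

Let $P\subset\mathbb R^k$ be definable. We call a sequence $\{p_n\}\subset P$ *tame* if $\{f(p_n)\}$ is eventually monotone for every definable $f:P\to\mathbb R$. By (O2), $p_n=\gamma(t_n)$ is tame whenever $\gamma$ is a definable curve and $\{t_n\}$ is any monotone sequence in its interval of definition.

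Given a tame sequence $\{p_n\}$, we call a sequence of real or complex numbers, vectors or matrices *regular* if it equals $f(p_n)$ for all large $n$, for some definable $f$.

**Lemma 2.2.** (i) *A regular real sequence has eventually constant sign. A bounded regular sequence $\{a_n\}$ satisfies $\sum\|a_{n+1}-a_n\|<\infty$.*

(ii) *Let $\{a_n\}$ be regular and $Z$ definable. If for each large $n$ there is $b_n$ with $(p_n,a_n,b_n)\in Z$, then $\{b_n\}$ can be chosen regular.*

(iii) *If $\{a_n\}$ is bounded and regular and $\{b_n\}$ is bounded, then $\sum\langle a_n,b_{n+1}-b_n\rangle$ has bounded partial sums. The same holds for products of complex numbers.*

*Proof.* For (i), apply tameness to the sign and to each real coordinate. Part (ii) follows from (O1) and (O3). Part (iii) follows from (i) by summation by parts. □

A *phase* is a sequence $\chi=\{\chi_n\}$ of complex numbers of modulus one such that $\{\chi_{n+1}/\chi_n\}$ is regular. It is *trivial* if $\sum|\chi_{n+1}-\chi_n|<\infty$. Trivial phases converge, and they form a subgroup of the multiplicative group of phases. Two phases are *equivalent* if their quotient is trivial.

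**Lemma 2.3.** *If $\chi^0,\dots,\chi^l$ are pairwise inequivalent phases and $a_0,\dots,a_l\in\mathbb C^d$, then*
$$\max_j\|a_j\|\le\limsup_{n\to\infty}\Big\|\sum_j\chi^j_na_j\Big\|.$$

*Proof.* We may assume $l\ge1$, and it suffices to estimate $a_0$. After division by $\chi^0$, we may assume $\chi^0\equiv1$. For $j\ge1$ put $\lambda^j_n=\chi^j_{n+1}/\chi^j_n$ and $w_n=\min_{j\ge1}|\lambda_n^j-1|$.

By Lemma 2.2(i), one index attains this minimum for all large $n$. Hence $\sum w_n=\infty$, and $w_n>0$ for large $n$. For such $n$,
$$w_n\chi^j_n=\frac{w_n}{\lambda^j_n-1}\,(\chi^j_{n+1}-\chi^j_n).$$
The fraction is bounded and regular, so $\sum_n w_n\chi_n^j$ has bounded partial sums. Therefore the means of $\sum_j\chi_n^ja_j$ with weights $w_n$ converge to $a_0$, which gives the estimate. □

For a mapping $S$, put $G=I-S$ and
$$\Delta(x,y)=\|x-y\|^2-\|Sx-Sy\|^2,$$
$$\tau(x,y,z)=\langle Gx-Gz,y-z\rangle-\langle Gy-Gz,x-z\rangle .$$
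Given $\sigma>0$, we call $S$ *$\sigma$-irrotational* if, for all $x,y,z$,

(S1) $\|Gx-Gy\|^2\le\sigma\Delta(x,y)$;

(S2) $|\tau(x,y,z)|\le\sigma\big(\Delta(x,y)+\Delta(y,z)+\Delta(z,x)\big)$.

Condition (S1) says that $S$ is averaged, and for $\sigma=1$ it is firm nonexpansiveness. Condition (S2) says that $S$ cannot turn a triangle without shrinking it by a comparable amount.

**Lemma 2.4.** (i) *Suppose that*
$$\Psi(x,y)+\Psi(y,z)+\Psi(z,x)\le0,\quad\forall x,y,z\in C,\tag{2.1}$$
*where $C$ may be any set. Then a mapping $S:x\mapsto u\in C$ satisfying (1.1) is $1$-irrotational. This includes the proximal mapping of a proper lower semicontinuous convex function, and hence metric projections.*

(ii) *If $f:H\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz with $L<2$, then $I-\nabla f$ is $\frac2{2-L}$-irrotational.*

(iii) *A contraction with constant $k<1$ is $\frac4{1-k^2}$-irrotational.*

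(iv) *Convex combinations of $\sigma$-irrotational mappings are $\sigma$-irrotational, and a composition of two such mappings is $2\sigma$-irrotational. The same statements hold for (S1) alone.*

*Proof.* For three pairs $(a_i,g_i)$, indexed modulo 3, let $c_\pm=\sum_i\langle g_i,a_i-a_{i\pm1}\rangle$. If $c_\pm\ge0$, then $|c_--c_+|\le c_-+c_+$, that is,
$$|\langle g_1-g_3,a_2-a_3\rangle-\langle g_2-g_3,a_1-a_3\rangle|\le\sum_i\langle g_i-g_{i+1},a_i-a_{i+1}\rangle.\tag{2.2}$$

(i) Take $a_i=Sx_i$ and $g_i=Gx_i$. By (1.1) and (2.1), $c_\pm\ge0$. Since $x_i=a_i+g_i$, the left side of (2.2) is $|\tau(x_1,x_2,x_3)|$. The case $x_2=x_3$ gives $\langle Gx-Gy,Sx-Sy\rangle\ge0$. Both conditions now follow from
$$\Delta(x,y)=2\langle Gx-Gy,Sx-Sy\rangle+\|Gx-Gy\|^2 .$$
For the proximal mapping of $f$, use $\Psi(x,y)=f(y)-f(x)$ on the domain of $f$.

(ii) Convexity gives $c_\pm\ge0$ for $a_i=x_i$ and $g_i=Gx_i=\nabla f(x_i)$. The Baillon–Haddad theorem [4] gives $\|Gx-Gy\|^2\le L\langle Gx-Gy,x-y\rangle$. Hence $\Delta(x,y)\ge(2-L)\langle Gx-Gy,x-y\rangle$, and both conditions follow.

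(iii) Use $\Delta(x,y)\ge(1-k^2)\|x-y\|^2$ and $\|Gx-Gy\|\le2\|x-y\|$.

(iv) Under convex combinations, $G$ and $\tau$ are affine and $\Delta$ is concave. This proves the first assertion.

Let $S=S_2S_1$ and write $x'=S_1x$. Then $Gx=G_1x+G_2x'$ and $\Delta(x,y)=\Delta_1(x,y)+\Delta_2(x',y')$, which gives (S1) with $2\sigma$. Moreover,
$$\begin{aligned}\tau(x,y,z)={}&\tau_1(x,y,z)+\tau_2(x',y',z')\\&+\langle G_2x'-G_2z',G_1y-G_1z\rangle-\langle G_2y'-G_2z',G_1x-G_1z\rangle .\end{aligned}$$
By (S1), the last line has absolute value at most $\frac\sigma2(\Delta(x,z)+\Delta(y,z))$. This gives (S2). □

**Lemma 2.5.** *Let $\psi:[1,\infty)\times(0,\infty)\to(0,\infty)$ be definable and nondecreasing in its second variable. If $R_1>0$ and $R_{n+1}=\psi(n,R_n)$, then $\{(n,R_n)\}$ is tame.*

*Proof.* We first show that $R_n-\phi(n)$ has eventually constant sign for every definable $\phi$. We may assume that $\phi$ is eventually positive. The sign of $\psi(n,\phi(n))-\phi(n+1)$ is constant for large $n$. For such $n$ there are three cases.

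- If the sign is positive, $R_n\ge\phi(n)$ implies $R_{n+1}>\phi(n+1)$.
- If it is negative, $R_n\le\phi(n)$ implies $R_{n+1}<\phi(n+1)$.
- If it is zero, each of the inequalities $R_n\ge\phi(n)$ and $R_n\le\phi(n)$ persists once it holds.

The claim follows in each case. By (O4), every definable planar set therefore contains $(n,R_n)$ either for all large $n$ or for only finitely many $n$. For a definable $f$, apply this to the set $\{(t,R):f(t+1,\psi(t,R))\ge f(t,R)\}$. □

## 3. Iterative algorithms

Our first theorem is proved under the following assumptions:

- $D\subset\mathbb R^d$ is compact and definable;
- $\{p_n\}$ is a tame sequence in a definable set $P$;
- each $S_p:D\to\mathbb R^d$ is continuous, and $(p,x)\mapsto S_px$ is definable;
- the mappings $S_n:=S_{p_n}$ satisfy
$$\|S_nx-S_ny\|^2\le\|x-y\|^2+\varepsilon_n,\quad\forall x,y\in D,\tag{3.1}$$
where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$.

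**Algorithm 3.1.** Let $\{x_n\}\subset D$ satisfy
$$x_{n+1}=S_nx_n+e_n,\qquad\sum\|e_n\|<\infty .$$

A bounded orbit of a definable family of nonexpansive mappings of $\mathbb R^d$, with tame parameters, fits this scheme. One takes for $D$ a large ball and $\varepsilon_n=0$, $e_n=0$.

**Theorem 3.1.** *Under these assumptions, let $\{x_n\}$ be given by Algorithm 3.1.*

(i) *There are $c\in\mathbb R^d$, an integer $l\ge0$, pairwise orthogonal vectors $b,u_1,v_1,\dots,u_l,v_l$ with $\|u_j\|=\|v_j\|>0$, and real numbers $\theta_{j,n}$ such that*
$$x_n=c+(-1)^nb+\sum_{j=1}^l\big(u_j\cos\theta_{j,n}+v_j\sin\theta_{j,n}\big)+o(1).\tag{3.2}$$
*For each $j$, $\theta_{j,n}\to\infty$, and the increments $\theta_{j,n+1}-\theta_{j,n}$ eventually form a monotone sequence in $(0,\pi)$. In particular, $\|x_n-c\|$ converges.*

(ii) *Suppose that, for a fixed $\sigma$, each $S_n$ satisfies (S1) on $D$ with $\varepsilon_n$ added to the right side. Then $b=0$ and the increments tend to $0$.*

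(iii) *If both (S1) and (S2) hold in this sense, then $\{x_n\}$ converges.*

*Proof.* Fix $\rho>0$. Cover the cluster set of $\{x_n\}$ by finitely many open balls of radius $\rho$ centred at cluster points. Let $N$ be the intersection of $D$ with the union of the corresponding closed balls. Then $N$ is compact and definable, and $x_n\in N$ for large $n$.

Since $S_nx_n=x_{n+1}-e_n$, (3.1) shows that the $S_n$ are uniformly bounded on $D$. Below, $n$ is always large. Constants in $O(\cdot)$ may depend on $\rho$ but not on $n$. The proof has eight steps.

**Step 1.** We construct almost invariant measures on $N$. Let $q(x)=(x,xx^{\mathsf T})\in\mathbb R^m$, where $m=d+d^2$. Let $w_n$ be the point of least norm in the compact convex set
$$\operatorname{conv}\{q(S_ny)-q(y):y\in N\}.$$
By Carathéodory's theorem, convex combinations of $m+1$ points suffice, so this set depends definably on $p_n$. By Lemma 2.2(ii), $\{w_n\}$ is regular. By the same lemma, there are regular sequences $y_{i,n}\in N$ and $\mu_{i,n}\ge0$ with
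$$\sum_{i=0}^m\mu_{i,n}=1,\qquad w_n=\sum_{i=0}^m\mu_{i,n}\big(q(S_ny_{i,n})-q(y_{i,n})\big).\tag{3.3}$$

Put $\nu_n=w_n/\|w_n\|$, with $\nu_n=0$ if $w_n=0$. Since $x_n\in N$, the characterization of the nearest point of a convex set gives
$$\|w_n\|\le\langle\nu_n,q(S_nx_n)-q(x_n)\rangle=\langle\nu_n,q(x_{n+1})-q(x_n)\rangle+O(\|e_n\|).$$
By Lemma 2.2(iii), $\sum\|w_n\|<\infty$. Thus $\kappa_n:=\|w_n\|+\varepsilon_n$ is summable.

**Step 2.** We derive two matrix relations. For fixed $n$, let $Y$ be the random vector equal to $y_{i,n}$ with probability $\mu_{i,n}$. Put
$$c_n=\mathbb EY,\quad c_n'=\mathbb ES_nY,\quad X=Y-c_n,\quad X'=S_nY-c_n',$$
$$Q_n=\mathbb E\,XX^{\mathsf T},\qquad Q'_n=\mathbb E\,X'X'^{\mathsf T},\qquad M_n=\mathbb E\,X'X^{\mathsf T}.$$
The sequences $c_n,c_n',Q_n,Q_n',M_n$ are bounded and regular. By (3.3),
$$c_n'=c_n+O(\kappa_n),\qquad Q_n'=Q_n+O(\kappa_n).\tag{3.4}$$

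Let subscripts $1,2,3$ on $Y,X,X'$ denote independent copies, and put
$$\Delta=\|Y_1-Y_2\|^2-\|S_nY_1-S_nY_2\|^2 .$$
Then $\Delta\ge-\varepsilon_n$ and $\mathbb E\Delta=2\operatorname{tr}(Q_n-Q_n')=O(\kappa_n)$. Hence
$$\mathbb E|\Delta|=O(\kappa_n).\tag{3.5}$$
Up to terms depending on only one copy, $\Delta$ equals $2\langle X_1',X_2'\rangle-2\langle X_1,X_2\rangle$. Since $X$ and $X'$ have mean zero,
$$\mathbb E[\Delta\,X_1'X_2^{\mathsf T}]=2(Q_n'M_n-M_nQ_n),\qquad \mathbb E[\Delta\,X_1X_2^{\mathsf T}]=2(M_n^{\mathsf T}M_n-Q_n^2).$$
As $X$ and $X'$ are uniformly bounded, (3.4) and (3.5) yield
$$Q_nM_n-M_nQ_n=O(\kappa_n),\qquad M_n^{\mathsf T}M_n-Q_n^2=O(\kappa_n).\tag{3.6}$$

**Step 3.** We extract an orthogonal transformation. By Lemma 2.2(i), $Q_n$ converges to a positive semidefinite matrix. Choose $\gamma>0$ such that all nonzero eigenvalues of the limit exceed $2\gamma$. For large $n$, $Q_n$ has no eigenvalue in $[\gamma,2\gamma]$.

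Let $L_n$ be the sum of the eigenspaces of $Q_n$ with eigenvalues above $2\gamma$, and let $\Pi_n$ be the orthogonal projection onto $L_n$. The dimension of $L_n$ is eventually constant, possibly zero, and
$$\mathbb E\|(I-\Pi_n)X\|^2=\operatorname{tr}\big((I-\Pi_n)Q_n\big)\to0.\tag{3.7}$$
We write $Q_n^{-1}$ for the inverse of $Q_n$ on $L_n$. Its norm is at most $1/(2\gamma)$.

Write the first relation of (3.6) in an orthonormal eigenbasis of $Q_n$. The gap between the eigenvalues gives $(I-\Pi_n)M_n\Pi_n=O(\kappa_n)$. The second relation then shows that $V_n=\Pi_nM_nQ_n^{-1}:L_n\to L_n$ satisfies $V_n^{\mathsf T}V_n=I+O(\kappa_n)$.

Define $U_n=V_n(V_n^{\mathsf T}V_n)^{-1/2}$ on $L_n$ and $U_n=I$ on $L_n^\perp$. Then $U_n$ is orthogonal, the sequences $\{\Pi_n\}$ and $\{U_n\}$ are regular, and
$$M_nQ_n^{-1}h=U_nh+O(\kappa_n\|h\|),\quad\forall h\in L_n.\tag{3.8}$$

**Step 4.** Put $\eta=\gamma/(1+\operatorname{diam}D)$. We show that
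$$\|S_nx-c_n-U_nh\|^2\le\|x-c_n-h\|^2+O(\kappa_n)\tag{3.9}$$
uniformly for $x\in D$ and $h\in L_n$ with $\|h\|\le\eta$.

The random variable $g=1+\langle Q_n^{-1}h,X\rangle$ satisfies $0\le g\le2$ and $\mathbb Eg=1$. By (3.4) and (3.8),
$$\mathbb E[gY]=c_n+h,\qquad \mathbb E[gS_nY]=c_n'+M_nQ_n^{-1}h=c_n+U_nh+O(\kappa_n).$$
We have the variance identity
$$\|x-\mathbb E[gY]\|^2=\mathbb E\big[g\|x-Y\|^2\big]-\tfrac12\mathbb E\big[g_1g_2\|Y_1-Y_2\|^2\big],$$
and the same identity holds for $S_nx$ and $S_nY$. Subtracting and using (3.1), we get
$$\|S_nx-\mathbb E[gS_nY]\|^2-\|x-\mathbb E[gY]\|^2\le\varepsilon_n+2\,\mathbb E|\Delta|.$$
Now (3.9) follows from (3.5).

**Step 5.** We show that there are $c^\rho\in\mathbb R^d$, phases $\chi^j$ and pairwise orthogonal vectors $a_j\in\mathbb C^d$, at most $d$ in number, such that
$$\limsup_{n\to\infty}\Big\|x_n-c^\rho-\sum_j\chi^j_na_j\Big\|\le\rho.\tag{3.10}$$

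By Lemma 2.2(ii), choose regular orthonormal bases $\{\xi_{j,n}\}_j$ of $L_n+iL_n$ with $U_n\xi_{j,n}=\lambda_{j,n}\xi_{j,n}$. Choose phases $\chi^j$ with $\chi^j_{n+1}=\lambda_{j,n}\chi^j_n$ for large $n$. Let $c^\rho,\Pi,\xi_j$ be the limits of $c_n,\Pi_n,\xi_{j,n}$.

Fix $j$ and $\zeta\in\mathbb C$ with $|\zeta|\le\eta$, and put $h_n=\operatorname{Re}(\zeta\chi^j_n\xi_{j,n})$. Then $h_n\in L_n$, $\|h_n\|\le\eta$, and
$$\|h_{n+1}-U_nh_n\|\le\eta\|\xi_{j,n+1}-\xi_{j,n}\|.$$
The right side is summable, and so are $\|c_{n+1}-c_n\|$ and $\|e_n\|$. Therefore (3.9) gives
$$\|x_{n+1}-c_{n+1}-h_{n+1}\|^2\le\|x_n-c_n-h_n\|^2+\delta_n$$
with $\delta_n\ge0$ and $\sum\delta_n<\infty$. Hence $\|x_n-c_n-h_n\|$ converges. The same argument with $h_n=0$ shows that $\|x_n-c_n\|$ converges.

Comparing $\zeta$ with $-\zeta$, we see that $\langle x_n-c_n,h_n\rangle$ converges. The choices $\zeta=\eta$ and $\zeta=i\eta$ show that $\overline{\chi^j_n}\,\xi_{j,n}^*(x_n-c_n)$ has a limit $\beta_j$. With $a_j=\beta_j\xi_j$, we obtain
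$$\Pi_n(x_n-c_n)=\sum_j\chi^j_na_j+o(1).$$
The sum on the right has constant norm. By the Pythagorean theorem, $\|(I-\Pi_n)(x_n-c_n)\|$ converges. Its limit equals $\|(I-\Pi)(z-c^\rho)\|$ for every cluster point $z$ of $\{x_n\}$.

By (3.7) and compactness, some $y\in N$ satisfies $(I-\Pi)(y-c^\rho)=0$. Some cluster point lies within distance $\rho$ of $y$. So the limit is at most $\rho$, and (3.10) follows.

**Step 6.** We let $\rho$ tend to zero. Choose one phase in each equivalence class, taking the constant phase $1$ in the trivial class. Collect equivalent terms in (3.10). This gives a family $(a^\rho_\chi)$, indexed by the chosen phases, such that
$$\limsup_{n\to\infty}\Big\|x_n-\sum_\chi\chi_na^\rho_\chi\Big\|\le\rho .$$
Its members with $\chi\ne1$ are pairwise orthogonal, so at most $d+1$ members are nonzero.

By Lemma 2.3, $\|a^\rho_\chi-a^{\rho'}_\chi\|\le\rho+\rho'$ for every $\chi$. Thus $a_\chi=\lim_{\rho\to0}a_\chi^\rho$ exists, and $\|a_\chi-a^\rho_\chi\|\le\rho$. Orthogonality passes to the limit, so again at most $d+1$ of the $a_\chi$ are nonzero. The two sums therefore differ by at most $(2d+2)\rho$. Since $\rho$ is arbitrary,
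$$x_n=c+\sum_{\chi\in\mathcal X}\chi_na_\chi+o(1),\tag{3.11}$$
where $\mathcal X$ is a finite set of pairwise inequivalent nontrivial phases, and the $a_\chi$ are nonzero and pairwise orthogonal.

**Step 7.** We prove (i). Conjugating (3.11) gives a second expansion of the real vector $x_n$. By Lemma 2.3, the two expansions agree class by class. Hence $c$ is real, and for each $\chi\in\mathcal X$ there is $\chi'\in\mathcal X$, equivalent to $\bar\chi$, with
$$\chi'_na_{\chi'}=\overline{\chi_na_\chi}+o(1).$$
In particular, $a_{\chi'}$ is a scalar multiple of $\overline{a_\chi}$. Put $\lambda_n=\chi_{n+1}/\chi_n$.

Suppose that $\chi'=\chi$. Then $\sum|\lambda_n^2-1|<\infty$, so the regular sequence $\lambda_n$ tends to $1$ or $-1$. The limit $1$ would make $\chi$ trivial. Thus $\chi$ is equivalent to $\{(-1)^n\}$, and its term is $(-1)^nb+o(1)$ with $b$ real.

Suppose that $\chi'\ne\chi$. Then $a_\chi\perp\overline{a_\chi}$, so $2a_\chi=u-iv$ with $u\perp v$ and $\|u\|=\|v\|>0$. Writing $\chi_n=e^{i\theta_n}$, we find that the two terms add up to $u\cos\theta_n+v\sin\theta_n+o(1)$. Also
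$$2\sum|\operatorname{Im}\lambda_n|=\sum|\lambda_n^2-1|=\infty .$$
After conjugating $\chi$ and $a_\chi$ if necessary, $\operatorname{Im}\lambda_n>0$ for large $n$. We may then take $\theta_{n+1}-\theta_n=\arccos\operatorname{Re}\lambda_n\in(0,\pi)$. These increments are eventually monotone and have infinite sum.

Real vectors coming from different pairs $\{\chi,\chi'\}$ are orthogonal, because they lie in the complex spans of the corresponding coefficients. This proves (i).

**Step 8.** We prove (ii) and (iii). Return to a fixed $\rho$. Applying (S1) to $Y_1,Y_2$ and using (3.5), we get $2\mathbb E\|X-X'\|^2=O(\kappa_n)$. Hence $M_n-Q_n\to0$, and $U_n\to I$ by (3.8). So every phase in Step 5 satisfies $\chi_{n+1}/\chi_n\to1$. Each member of $\mathcal X$ is equivalent to such a phase when $\rho$ is small. This proves (ii).

Assume (S2) as well. Then $\tau=\tau(Y_1,Y_2,Y_3)$ satisfies $\mathbb E|\tau|=O(\kappa_n)$. The terms of $\tau$ that involve both of the first two copies add up to $\langle X_1,X_2'\rangle-\langle X_1',X_2\rangle$. Therefore
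$$Q_nM_n-M_n^{\mathsf T}Q_n=\mathbb E[\tau X_1X_2^{\mathsf T}]=O(\kappa_n).$$
Evaluate this bilinear form at $Q_n^{-1}h$ and $Q_n^{-1}h'$ for $h,h'\in L_n$. By (3.8), we get $U_n-U_n^{\mathsf T}=O(\kappa_n)$. Since $U_n\to I$,
$$U_n-I=(I+U_n^{\mathsf T})^{-1}(U_n-U_n^{\mathsf T})=O(\kappa_n).$$
Thus all phases in Step 5 are trivial, for every $\rho$. Hence $\mathcal X$ is empty and $x_n\to c$. □

When the parameter is $n$ itself, unbounded orbits can also be described.

**Theorem 3.2.** *Let $S_t:\mathbb R^d\to\mathbb R^d$, $t\ge1$, be nonexpansive, with $(t,x)\mapsto S_tx$ definable, and let $x_{n+1}=S_nx_n$. Then either $\{x_n\}$ is bounded and has the form (3.2), or $\|x_n\|\to\infty$ and $x_n/\|x_n\|$ converges to a unit vector independent of $x_1$.*

*Proof.* Put $g(t,R)=\min_{\|x\|\le R}\|S_tx-x\|$. Since $I-S_t$ is $2$-Lipschitz, $R+g(t,R)/2$ is nondecreasing in $R$. Define
$$R_1=1,\qquad g_n=g(n,R_n),\qquad R_{n+1}=R_n+g_n/2 .$$
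By Lemma 2.5, $\{(n,R_n)\}$ is tame, and in this proof regularity refers to this sequence. Choose a regular sequence $\{z_n\}$ with $\|z_n\|\le R_n$ and $\|S_nz_n-z_n\|=g_n$.

Suppose first that $g_n=0$ for large $n$. Then $\{z_n\}$ is bounded, and for large $n$
$$\|x_{n+1}-z_{n+1}\|\le\|x_n-z_n\|+\|z_{n+1}-z_n\|.$$
By Lemma 2.2(i), $\{x_n\}$ is bounded.

Otherwise $g_n>0$ for large $n$. The contraction principle gives a unique $w_n$ with $S_n(R_nw_n)=R_{n+1}w_n$, and $\{w_n\}$ is regular. The mapping $S_n$ moves $R_nw_n$ by $g_n\|w_n\|/2$. The definition of $g_n$ therefore forces $\|w_n\|>1$. With $y_n=z_n/R_n$, we also have
$$R_{n+1}\|w_n-y_n\|\le R_n\|w_n-y_n\|+\|S_nz_n-R_{n+1}y_n\|\le R_n\|w_n-y_n\|+\tfrac32g_n .$$
So $\|w_n-y_n\|\le3$ and $\|w_n\|\le4$. Hence $\sum\|w_{n+1}-w_n\|<\infty$, and $w_n\to w\ne0$.

Nonexpansiveness gives $\|x_{n+1}-R_{n+1}w_n\|\le\|x_n-R_nw_n\|$. For large $k$ and $n\ge k$, it follows that
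$$\|x_n-R_nw_n\|\le\|x_k-R_kw_k\|+R_n\sum_{i\ge k}\|w_{i+1}-w_i\|.$$
If $\{R_n\}$ is bounded, so is $\{x_n\}$. If $R_n\to\infty$, divide by $R_n$ and let first $n$ and then $k$ tend to infinity. This gives $x_n/R_n\to w$, and $w$ does not depend on $x_1$. In the bounded cases, Theorem 3.1 applies. □

We turn to consequences. The first is a convergence theorem with no consistency assumption.

**Corollary 3.3.** *Fix $L<2$ and $k<1$. Let $S_p:\mathbb R^d\to\mathbb R^d$ be formed by a fixed finite pattern of compositions and convex combinations from*

- *proximal mappings of proper lower semicontinuous convex functions;*
- *mappings $I-\nabla f$, with $f$ convex and $\nabla f$ $L$-Lipschitz;*
- *contractions with constant $k$.*

*Suppose that the functions, contractions and weights are definable jointly with $p$. If $\{p_n\}$ is tame, every bounded sequence $x_{n+1}=S_{p_n}x_n$ converges.*

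*Proof.* The family is definable by (O1). By Lemma 2.4, all $S_p$ are $\sigma$-irrotational for one $\sigma$. Apply Theorem 3.1(iii). □

For example, let $f,g:\mathbb R^d\to\mathbb R$ be convex and definable. Then the hierarchical scheme $x_{n+1}=\operatorname{prox}_{f+t_ng}x_n$ converges whenever it is bounded, for every monotone sequence $t_n>0$.

**Corollary 3.4.** *Let $C\subset\mathbb R^d$ and $\Theta,\varphi,B,F,T$ be definable and satisfy the hypotheses of Lemma 2.1. Let $\{(\alpha_n,r_n)\}\subset[0,1]\times(0,\infty)$ be tame, and let $\{x_n\}$ be given by (1.2). The set $\Omega$ may be empty.*

(i) *If $\{x_n\}$ is bounded, as it is when $C$ is bounded, then (3.2) holds with $b=0$ and with increments tending to $0$.*

(ii) *If, in addition, $\Psi_1,\Psi_2,\Psi_3$ satisfy (2.1), then $\{x_n\}$ converges.*

(iii) *If $\alpha_n$ and $r_n$ are definable functions of $n$ and $\{x_n\}$ is unbounded, then $\|x_n\|\to\infty$ and $x_n/\|x_n\|$ converges.*

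*Proof.* By (1.1) and (O1), the family $\alpha I+(1-\alpha)T_rF_rK_r$ is definable. By Lemmas 2.1 and 2.4, it satisfies (S1) with $\sigma=4$. In case (ii) it also satisfies (S2). Apply Theorems 3.1 and 3.2. □

Condition (2.1) holds, for instance, if $\Theta=0$ and $B$, $F$, $I-T$ are gradients of convex functions. The next result gives the behaviour predicted by De Pierro, for compact definable sets and decreasing parameters.

**Corollary 3.5.** *Let $C_1,\dots,C_m\subset\mathbb R^d$ be nonempty, compact, convex and definable, with metric projections $P_1,\dots,P_m$. Let $\{\lambda_n\}\subset(0,1]$ be nonincreasing, with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Then*
$$x_{n+1}=\big(I+\lambda_n(P_m-I)\big)\cdots\big(I+\lambda_n(P_1-I)\big)x_n$$
*converges to a minimizer of $\sum_i\operatorname{dist}(\cdot,C_i)^2$.*

*Proof.* The iterates stay in the convex hull of $x_1$ and the sets $C_i$. By Corollary 3.3, they converge to some $z$. Then $(x_{n+1}-x_n)/\lambda_n\to\sum_i(P_iz-z)$. Since $\sum\lambda_n=\infty$ and $\{x_n\}$ is bounded, this limit is zero. So the gradient of the convex function $\sum_i\operatorname{dist}(\cdot,C_i)^2$ vanishes at $z$. □

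The errors allowed in Algorithm 3.1 also give a result in continuous time.

**Corollary 3.6.** *Let $A:[1,\infty)\times\mathbb R^d\to\mathbb R^d$ be continuous, definable and monotone in its second variable. Every bounded solution of $\dot x=-A(t,x)$ has the form*
$$x(t)=c+\sum_{j=1}^l\big(u_j\cos\theta_j(t)+v_j\sin\theta_j(t)\big)+o(1),$$
*with real functions $\theta_j$ and with $u_j,v_j$ as in Theorem 3.1. If each $A(t,\cdot)$ is a gradient, then $x(t)$ converges.*

*Proof.* Let $D$ be a closed ball containing the solution, and let $m(t)$ be the maximum of $\|A\|$ on $[t,t+1]\times D$. By uniform continuity and (O3), there is a definable $h(t)\in(0,1]$ such that $h(t)m(t)^2\le t^{-2}$ and
$$\|A(t',x')-A(t,x)\|\le t^{-2}$$
whenever $t\le t'\le t+h(t)$, $x,x'\in D$ and $\|x-x'\|\le h(t)m(t)$.

Take $t_1$ so large that $h$ is continuous on $[t_1,\infty)$, and put $t_{n+1}=t_n+h(t_n)$. Then $t_n$ increases to infinity, and $\sum h(t_n)t_n^{-2}<\infty$. Let $S_t=I-h(t)A(t,\cdot)$ and $x_n=x(t_n)$. Then
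$$\|x_{n+1}-S_{t_n}x_n\|\le h(t_n)t_n^{-2}.$$
For $G=I-S_{t_n}$ and $x,y\in D$, we have $\|Gx-Gy\|^2\le4h(t_n)t_n^{-2}$ and
$$\Delta(x,y)=2\langle Gx-Gy,x-y\rangle-\|Gx-Gy\|^2 .$$
Thus (3.1) and the hypothesis of Theorem 3.1(ii) hold with $\sigma=1$ and $\varepsilon_n=12h(t_n)t_n^{-2}$. In the gradient case, (2.2) gives the hypothesis of Theorem 3.1(iii). Finally, $\|x(t)-x_n\|\le h(t_n)m(t_n)\le1/t_n$ on $[t_n,t_{n+1}]$, so the conclusions pass from $x_n$ to $x(t)$. □

The following examples concern (1.2) with $\Theta=0$, $\varphi=0$, $T=I$ and $\alpha_n=\frac12$. They satisfy all hypotheses of [15, Theorem 3.1] except $\Omega\ne\emptyset$.

**Example 3.7** (rotation occurs). Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $C=\{|\zeta|\le1\}\times[0,1]$ and
$$B=(0,-1),\qquad F(\zeta,s)=\Big(\tfrac17(is^3+s^4)\zeta,\ s+\tfrac12\Big),\qquad r_n=2-n^{-1/3}.$$
On $C$, the quadratic form of the derivative of $F$ at a vector $(a,a')$ is at least
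$$\tfrac17s^4|a|^2-\tfrac57s^2|a||a'|+|a'|^2\ge0 .$$
So $F$ is monotone. For $(\zeta,s)\in C$ we have $K_{r_n}(\zeta,s)=(\zeta,1)$. Solving $z+r_nFz=(\zeta,1)$ in $C$ gives
$$F_{r_n}(\zeta,1)=\Big(\frac{\zeta}{1+\frac{r_n}7(is_n^3+s_n^4)},\ s_n\Big),\qquad s_n=\frac{n^{-1/3}}{2+2r_n}.$$
The last coordinate of $x_n$ tends to $0$. The first satisfies
$$\zeta_{n+1}=\big(1-i\omega_n+O(n^{-4/3})\big)\zeta_n,\qquad\omega_n=r_ns_n^3/14 .$$
No factor vanishes, and $\omega_n$ is of exact order $1/n$. If $\zeta_1\ne0$, then $|\zeta_n|$ has a positive limit, while $\arg\zeta_n\to-\infty$ with increments tending to $0$. The cluster set of $\{x_n\}$ is a full circle.

**Example 3.8** (definability and tameness cannot be dropped). 1) Keep $r_n$ and $B=(0,-1)$, but take $C=[-1,1]\times[0,1]$ and
$$F(\xi,s)=\Big(\tfrac17s^2(\xi-\sin\log s),\ s+\tfrac12\Big),$$
extended continuously to $s=0$. The preceding estimate, with $s$ in place of $s^2$, shows that $F$ is monotone. Now
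$$\xi_{n+1}=(1-\gamma_n)\xi_n+\gamma_n\sin\log s_n,$$
where $\gamma_n$ is of exact order $n^{-2/3}$. The increments of $\sin\log s_n$ are $O(1/n)=o(\gamma_n)$, so $\xi_n-\sin\log s_n\to0$. The cluster set is $[-1,1]\times\{0\}$.

2) Take $C=[0,1]$, $B=-1$, $Fs=s$ and $r_n=2+\sin\log n$. Then $x_{n+1}=\frac12x_n+\frac1{2(1+r_n)}$, and the cluster set is $[\frac14,\frac12]$.

In both cases the cluster set lies on no sphere, so (3.2) fails.

**Remark 3.9.** 1) Jung's theorem holds in every Hilbert space and allows oscillating parameters, but it requires a common solution. Corollary 3.4 removes that requirement and the bounds on $\alpha_n$ and $r_n$, at the price of finite dimension, definable data and tame parameters.

2) Theorem 3.1 gives no rate and does not locate the centre $c$. Once convergence is known, the limit can often be identified by a short separate argument, as in Corollary 3.5.
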